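# Partial Threshold Gates and their Identification in One Round

Claude

*Autonomous unpublished manuscript*

**Key words:** Query complexity, non-adaptive algorithms, threshold functions, upper/lower bounds.

## Abstract

A partial Threshold gate outputs 1 when at least $t$ of its $k$ connected inputs are set to 1, and it ignores the other $n-k$ inputs. Uehara and Tsuchida showed that $n-1+\lceil\log(n+1)\rceil$ adaptive queries identify the connected inputs. We ask how many queries are needed when all of them are fixed in advance. The answer is $\Theta(n^{3/2})$. The upper bound is attained by an explicit list of queries with a polynomial time decoder, and the lower bound holds even for Monte Carlo algorithms. When $k\le n/2$ is given but $t$ is not, the Monte Carlo complexity is $\Theta(k^{3/2}\log\frac nk)$. We also give nearly matching bounds for larger $k$, and for the case in which only $t$ is given.

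## 1 Introduction

In a *partial gate*, only an unknown subset of the $n$ inputs, called the *solution set*, is wired to the gate. Uehara and Tsuchida [13] (see also [14]) determined exactly how many queries are needed to find this set. For an OR, AND, or Parity gate the number is $n$, and one fixed list of $n$ queries serves for every gate of the type. For a Threshold gate the number is $n-1+\lceil\log(n+1)\rceil$, but the algorithm is of a different kind. It first searches for a place where the output changes, and it builds all later queries around that place. In this paper we ask how long a *fixed* list of queries for a partial Threshold gate must be.

Hegedüs and Indyk [7] identify such a gate in constant parallel time with $O(n)$ queries. In fact two rounds and $2n$ queries suffice: replace the binary search in [13] by queries to all prefixes. For one round, the best earlier upper bound known to us is $O(n^2)$. It follows by asking all cyclic intervals, since input $j$ is connected exactly when adding it to some, possibly empty, interval starting at $j+1$ changes the answer. Interval queries also underlie the one-round algorithm of Abasi, Abdi, and Bshouty [1], which asks $n^{O(W^3)}$ queries for weights up to $W$.

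When the threshold value is given, the problem is threshold group testing without a gap, introduced by Damaschke [4]; see [3] for recent work. If both the number $k$ of solutions and the threshold value $t\le k/2$ are given, De Marco et al. [5] show that $O(k^2t^{-1/2}\log\frac nk)$ fixed queries suffice. We treat the cases in which at least one of $k$ and $t$ is withheld.

Our results for one round are as follows, where $\epsilon>0$ is any constant.

1. When only $n$ is given, $\Theta(n^{3/2})$ queries are necessary and sufficient, with or without random bits.
2. When $n$ and $k\le n/2$ are given, the Monte Carlo complexity is $\Theta(k^{3/2}\log\frac nk)$.
3. When $n$ and $k$ are given and $n/2\le k<n$, the complexity is $n\sqrt{n-k}$ up to a factor $O((\frac n{n-k})^\epsilon)$.
4. When $n$ and $t\le n/2$ are given, the complexity is $n\sqrt t$ up to a factor $O((\frac nt)^\epsilon)$.

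One conclusion of [13] is that knowing the threshold value hardly helps an adaptive algorithm. By (2), it saves a factor of order $\sqrt k$ for a one-round Monte Carlo algorithm when $k\le n^{1-\epsilon}$.

The lower bounds come from summing the entropy of one answer over the values of the withheld parameter. Bshouty [2] uses this principle for OR queries with an unknown number of defectives.

The main work is the deterministic upper bound. We use one half of the inputs as a counterweight with which to weigh subsets of the other half. A weighing with tolerance $s$ then costs about $n/s$ queries. We show that $m$ bits can be recovered exactly from weighings whose tolerances satisfy $\sum 1/s=O(\sqrt m)$. This step combines the Hadamard reconstruction of Dwork and Yekhanin [6], expander codes [11, 15], and a recursion on check bits in the manner of Spielman [12]. Hadamard matrices are also used for approximate recovery from perturbed sums in [9]. Padding a query with already identified inputs is an idea from the adaptive algorithms in [13, 4]. Here the counterweight has to be placed before anything is known about it.

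## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. A *gate* on a finite set $V$ of inputs is a pair $(S,t)$ with $S\subseteq V$ and $1\le t\le |S|$. The elements of $S$ are its *solutions*. A *query* is a set $Q\subseteq V$, and its *answer* $f_{S,t}(Q)$ is 1 if $|Q\cap S|\ge t$ and 0 otherwise. The function $f_{S,t}$ determines $S$ and $t$. We leave out the constant gate with $t=0$, which one extra query $\emptyset$ recognizes.

**Definition 1** P-Thr$(n)$ is the class of all gates on $[n]$. Its subclasses P-Thr$(n,k)$, P-Thr$(n,*,t)$, and P-Thr$(n,k,t)$ consist of the gates with $|S|=k$, with threshold value $t$, and with both properties, respectively.

**Definition 2** A *one-round algorithm* chooses all of its queries before it sees any answer. For a class P, let $\mathrm{Det}(\mathrm P)$ be the least number of queries with which a deterministic one-round algorithm finds $S$ for every gate in P. Let $\mathrm{Rand}(\mathrm P)$ be the least $N$ such that a randomized one-round algorithm asking at most $N$ queries finds $S$ with probability at least $2/3$ for every gate in P.

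Clearly $\mathrm{Rand}(\mathrm P)\le \mathrm{Det}(\mathrm P)$. We use two operations on gates.

- *Restriction.* If $J\subseteq V$ and $t\le|S\cap J|$, then queries contained in $J$ are answered as by the gate $(S\cap J,t)$ on $J$.
- *Duality.* The *dual* of $(S,t)$ is $(S,t^*)$, where $t^*=|S|-t+1$. Since $f_{S,t^*}(Q)=1-f_{S,t}(V\setminus Q)$, a query to the dual is simulated by one query to the gate.

The logarithm $\log$ is binary, $H$ denotes entropy, and $h$ is the binary entropy function. For a vector $x$ and a set $U$ of coordinates, $x(U)=\sum_{i\in U}x_i$. We need two published facts.

**(F1)** (Gabber and Galil; see Theorem 8.2 in [8].) For every square $\nu$, one can construct in polynomial time a symmetric $\nu\times\nu$ matrix of nonnegative integers with row sums 8, whose eigenvalues on the orthogonal complement of the all-ones vector have absolute value at most $5\sqrt2$.

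**(F2)** (A consequence of the uniform local limit theorem for sums of Bernoulli variables; see [10].) There are constants $v_0\ge1$ and $c_0>0$ such that every binomial variable $Z$ with variance $\sigma^2\ge v_0$ satisfies $\Pr[Z=z]\ge c_0/\sigma$ for all integers $z$ with $|z-\mathrm EZ|\le5\sigma$.

## 3 Lower bounds

The counting argument of [13] allows one bit for each answer. A query fixed in advance gives much less on average, because its answer is nearly certain for most values of the withheld parameter.

**Lemma 1** If a real random variable $Z$ has standard deviation $\sigma$, then
$$\int_{-\infty}^{\infty}h(\Pr[Z\le z])\,dz\le11\sigma .$$

**Proof.** We may assume $\sigma>0$. The range $|z-\mathrm EZ|\le\sigma$ contributes at most $2\sigma$. If $|z-\mathrm EZ|=u\sigma$ with $u>1$, then one of $\Pr[Z\le z]$ and $\Pr[Z>z]$ is at most $u^{-2}$ by Chebyshev's inequality. We have $h(x)=h(1-x)\le x\log(e/x)$, and the last function increases on $(0,1]$. So the remaining range contributes at most
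$$2\sigma\int_1^\infty u^{-2}\log(eu^2)\,du=6\sigma\log e<9\sigma. \qquad ∎$$

**Theorem 2** For all sufficiently large $n$, the following hold.

(1) If $1\le k<n$ and $\ell=\min\{k,n-k\}$, then $\mathrm{Rand}(\text{P-Thr}(n,k))\ge\frac1{33}\,k\sqrt\ell\,\log\frac n\ell$.

(2) If $1\le t\le n/2$, then $\mathrm{Rand}(\text{P-Thr}(n,*,t))\ge\frac1{110}\,n\sqrt t$.

(3) $\mathrm{Rand}(\text{P-Thr}(n))=\Omega(n^{3/2})$.

**Proof.** In (1) and (2) we draw the gate at random, together with a parameter $\theta$. By averaging, we can fix the random bits of the algorithm without increasing its error probability $\eta$ under this distribution. Let $A_1,\dots,A_N$ be the answers to the resulting fixed queries. If $S$ takes at most $2^L$ values, then subadditivity of entropy and Fano's inequality give
$$H(S\mid\theta)\le\sum_{i=1}^N H(A_i\mid\theta)+1+\eta L. \tag{a}$$

(1) Let $S$ be a uniformly random $k$-set, and let $\theta=t$ be uniform on $[k]$ and independent of $S$. Then $H(S\mid\theta)=L=\log\binom nk\ge2$ and $\eta\le1/3$. Hence the sum in (a) is at least $\frac23L-1\ge L/6$.

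For a query $Q$ of size $q$, the hypergeometric variable $Z=|Q\cap S|$ has variance
$$\frac{q(n-q)}{n^2}\cdot\frac{k(n-k)}{n-1}\le\frac\ell4 .$$
By Lemma 1, its answer $A$ satisfies
$$H(A\mid\theta)=\frac1k\sum_{t=1}^kh(\Pr[Z\le t-1])=\frac1k\int_0^kh(\Pr[Z\le z])\,dz\le\frac{11\sqrt\ell}{2k}.$$
Thus $N\ge kL/(33\sqrt\ell)$, and the claim follows from $L\ge\ell\log\frac n\ell$.

(2) Let $\theta$ be uniform on $[0.6,0.7]$. Give the inputs independent uniform labels in $[0,1]$, and let $S$ consist of the inputs with label at most $\theta$. By Hoeffding's inequality, $|S|<t$ has probability at most $e^{-n/50}$. In that event we let all answers be 0 and count an error. So $\eta\le\frac13+e^{-n/50}$, $L=n$, and $H(S\mid\theta)\ge h(0.7)n>0.88n$. The sum in (a) is therefore at least $n/2$ for large $n$.

A query of size $q<t$ has a constant answer. If $q\ge t$, the answer is 1 exactly when $Z\le\theta$, where $Z$ is the $t$-th smallest label in the query. The variable $Z$ is independent of $\theta$ and has variance
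$$\frac{t(q+1-t)}{(q+1)^2(q+2)}\le\frac1{4t}.$$
Since $\theta$ has density 10, Lemma 1 gives $H(A\mid\theta)\le55/\sqrt t$. Hence $N\ge n\sqrt t/110$.

(3) Take $k=\lfloor n/2\rfloor$ in (1). ∎

## 4 Upper bounds

First, we solve a weighing problem in which no gate occurs.

**Definition 3** A *scheme* on a finite set $J$ is a list of pairs $(U,s)$, where $U\subseteq J$ and the *tolerance* $s$ is a positive integer. Its *cost* is the sum of $1/s$ over the list. A *reading* of $x\in\mathbb Z^J$ assigns to each pair an arbitrary integer $y$ with $x(U)\le y\le x(U)+s-1$.

The next two lemmas are standard constructions from coding theory. We prove them because we need the parity checks to be grouped into few partitions.

**Lemma 3** Let $1\le b\le m$ be integers. An $m$-set has $2\lceil\log\frac{6m}b\rceil$ partitions, each into at most $2b$ parts, such that every nonempty subset of size at most $b$ has odd intersection with some part of some partition.

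**Proof.** Take $c=2\lceil\log\frac{6m}b\rceil$ independent random maps into $[2b]$, and use their fibers as parts. Subsets of odd size always have the required property. If a subset of even size $j\le b$ meets all fibers of one map evenly, it has a perfect matching in which matched elements have equal images. This has probability at most $(j/2b)^{j/2}$. Since
$$(j/2b)^{c/2}\le (j/b)\,2^{-c/2}\le j/(6m),$$
the probability that some subset fails for all $c$ maps is at most
$$\sum_{j\ge2}\Big(\frac{3m}j\Big)^j\Big(\frac j{6m}\Big)^j<1. \qquad ∎$$

**Lemma 4** Let $\delta=2^{-18}$. There is a constant $\Delta$ such that, for every set $J$ of size $m\ge\Delta$, one can construct in polynomial time 84 partitions of $J$ with the following properties. Each has at most $8\delta m$ parts. Every $E\subseteq J$ with $|E|\le\delta^2m/8$ can be computed in polynomial time from the parities of its intersections with the parts.

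**Proof.** Fix an integer $g\ge6$ with $(5\sqrt2/8)^g\le\delta/8$, and put $\Delta=8^g$. Let $\nu=\lceil\sqrt{m/\Delta}\,\rceil^2$, so that $m\le\nu\Delta\le4m$. The $g$-th power of the matrix in (F1) defines a $\Delta$-regular bipartite multigraph with $\nu$ vertices on each side. By the eigenvalue bound, the number of edges between vertex sets $A$ and $B$ on opposite sides satisfies
$$e(A,B)\le\frac{\Delta|A||B|}{\nu}+\frac{\delta\Delta}8\sqrt{|A||B|}. \tag{b}$$
Identify $J$ with any $m$ of the edges.

Lemma 3 with $b=\delta\Delta$ gives 42 partitions of a $\Delta$-set. They have constant size, so we can find them by exhaustive search. Applying one of them to the edges at every vertex of one side gives a partition of all edges into at most $2\delta\Delta\nu\le8\delta m$ parts. The two sides give 84 partitions, which we restrict to $J$. Since $E\subseteq J$, its parities on the unrestricted parts are known as well.

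We decode by Zémor's method [15]. Keep a guess $E'$, initially empty, and let $F=E\triangle E'$. The parities of $F$ on all parts are known. In a *pass* over one side, do the following at each vertex $v$ of that side. Look for a set of at most $\delta\Delta/2$ edges at $v$ that has the same parities as $F$ on the parts at $v$. If there is one, flip its edges in $E'$. The passes alternate between the sides.

Call $v$ *heavy* in a pass if $F$ has more than $\delta\Delta/2$ edges at $v$ when the pass begins. If $v$ is not heavy, Lemma 3 shows that the set found is exactly the set of edges of $F$ at $v$. So after the pass, every edge of $F$ meets the set $A$ of heavy vertices. The set $B$ of heavy vertices in the next pass therefore satisfies $e(A,B)\ge\delta\Delta|B|/2$. If $|A|\le\delta\nu/4$, then (b) yields $|B|\le|A|/4$.

In the first pass, $|A|\le2|E|/(\delta\Delta)\le\delta\nu/4$. Hence $F$ is empty after $O(\log m)$ passes. ∎

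**Theorem 5** For every set $J$ of size $m$, one can construct in polynomial time a scheme of cost $O(\sqrt m)$ such that, for every $x\in\mathbb Z^J$, the vector $x\bmod2$ can be computed in polynomial time from any reading of $x$.

**Proof.** If $m<\Delta$, weigh each coordinate with tolerance 1. Otherwise the scheme has two parts.

The first part finds most coordinates. Let $M$ be the power of two with $m\le M<2m$, and let $G$ be the Sylvester–Hadamard matrix of order $M$. Its entries are $\pm1$, and $G^{\mathsf T}G=MI$. Identify $J$ with $[m]$, and extend $x$ by zeros to length $M$. Put $\gamma=\delta/12$. Weigh $J$ with tolerance 1, and weigh each set
$$U_a=\{i\in J:G_{ai}=1\}\qquad(a\in[M])$$
with tolerance $\lceil\gamma\sqrt m\,\rceil$. This costs at most $1+2\sqrt m/\gamma$.

Since $(Gx)_a=2x(U_a)-x(J)$, a reading gives a vector $u$ with $|u_a-(Gx)_a|\le2\gamma\sqrt m$ for all $a$. Then
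$$\|M^{-1}G^{\mathsf T}u-x\|_2^2=M^{-1}\|u-Gx\|_2^2\le4\gamma^2m .$$
Rounding $M^{-1}G^{\mathsf T}u$ gives an integer vector $\hat x$ that differs from $x$ in at most $16\gamma^2m\le\delta^2m/8$ coordinates.

The second part corrects $\hat x$ modulo 2. For each partition in Lemma 4, the sums $x(P)$ over its parts $P$ form an integer vector of length at most $2^{-15}m$. Apply the construction recursively to this vector. Weighing a set of parts means weighing their union, so the result is a scheme on $J$. A reading of it gives every $x(P)\bmod2$. Let
$$E=\{i\in J:x_i\not\equiv\hat x_i \pmod 2\}.$$
Since $|E\cap P|\equiv x(P)-\hat x(P)\pmod2$, Lemma 4 recovers $E$, and hence $x\bmod2$.

It remains to estimate the cost. If the schemes on smaller sets of size $m'$ cost at most $C\sqrt{m'}$, then this one costs at most
$$1+2\sqrt m/\gamma+84\cdot2^{-15/2}\,C\sqrt m .$$
Since $84\cdot2^{-15/2}<1/2$, this is at most $C\sqrt m$ for a large enough constant $C$. The recursive instances have total length less than $m/2$, so construction and decoding take polynomial time. ∎

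Second, we turn weighings into queries.

**Lemma 6** Let $J$ and $K$ be disjoint nonempty sets of inputs, and let a scheme on $J$ of cost $c$ be given. There is a list of at most $c|K|$ queries, depending only on $K$ and the scheme, with the following property. For every gate $(S,t)$ with
$$|S\cap J|<t\le|S\cap K|,$$
a reading of the indicator vector of $S\cap J$ can be computed from the answers, $t$, and $S\cap K$.

**Proof.** Order $K$, and consider a pair $(U,s)$ of the scheme. Let $K_i$ consist of the first $\min\{is,|K|\}$ elements of $K$, for $0\le i\le\lceil|K|/s\rceil$. Under the hypothesis, the answer to $U\cup K_i$ is 0 for the first index and 1 for the last. We ask the queries with intermediate indices. There are fewer than $|K|/s$ of them.

If $i$ is the first index with answer 1, then
$$t-|S\cap K_i|\le|S\cap U|\le t-1-|S\cap K_{i-1}| .$$
The two bounds differ by at most $s-1$, so the upper one is a valid value of $y$. ∎

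The queries in Lemma 6 do not depend on $t$ or on $S\cap K$. These are needed only for decoding, so they can be learned in the same round.

**Theorem 7** $\mathrm{Det}(\text{P-Thr}(n))=O(n^{3/2})$. The queries can be constructed, and both $S$ and $t$ can be computed from the answers, in polynomial time.

**Proof.** Fix an integer $r$, to be chosen below. We define recursively a list $\mathcal F(V)$ of subsets of $V$ whose answers determine any gate on $V$. If $|V|<2r$, the list contains all subsets.

Otherwise, split $V$ as evenly as possible into halves $V_1$ and $V_2$, and split each half as evenly as possible into $r$ *blocks*. For $i=1,2$, let $\mathcal G_i$ consist of

- the query $V_i$ and the list $\mathcal F(V_i)$;
- for each block $J$ of the other half, the query $J$ and the list $\mathcal F(J)$;
- for each such block $J$, the queries of Lemma 6, with $K=V_i$ and the scheme of Theorem 5 on $J$.

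The list $\mathcal F(V)$ consists of the sets in $\mathcal G_1$ and the complements in $V$ of the sets in $\mathcal G_2$.

We claim that the answers to $\mathcal G_i$ determine $(S,t)$ whenever $t\le|S\cap V_i|$. By restriction and induction, $\mathcal F(V_i)$ gives $S\cap V_i$ and $t$. Let $J$ be a block of the other half. If the answer to $J$ is 1, then $t\le|S\cap J|$, and $\mathcal F(J)$ gives $S\cap J$. If the answer is 0, then $|S\cap J|<t\le|S\cap V_i|$. In this case Lemma 6 supplies a reading, and Theorem 5 recovers the indicator vector of $S\cap J$. This proves the claim.

The decoder first looks at the answer to $V_1$. If it is 1, the claim applies to $\mathcal G_1$. If it is 0, then $|S\cap V_1|\le t-1$, and so
$$t^*=|S|-t+1\le|S\cap V_2| .$$
The complemented queries give the answers of the dual gate to $\mathcal G_2$. By the claim they determine $(S,t^*)$, and hence $(S,t)$.

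We now count the queries. Let $T(n)$ be the largest length of $\mathcal F(V)$ for $|V|\le n$, and let $W$ bound the cost of the schemes on sets of size at most $\lceil n/2r\rceil$. Then, for large $n$,
$$T(n)\le2\,T(\lceil n/2\rceil)+2r\,T(\lceil n/2r\rceil)+rnW+2r+2. \tag{c}$$
Take $r=8$. The last three terms are $O(n^{3/2})$ by Theorem 5, and
$$2\cdot2^{-3/2}+16\cdot16^{-3/2}=2^{-1/2}+\tfrac14<0.96 .$$
Thus, for $n$ above an absolute constant, the bound $T(m)\le Cm^{3/2}$ for $m<n$ implies $T(n)\le0.97\,Cn^{3/2}+O(n^{3/2})$. The induction closes for a large enough $C$.

Every recursive call contributes a query to this count. So there are polynomially many calls, and each takes polynomial time. ∎

Third, we show that the same construction is cheaper when a parameter is near an end of its range. Define the *width* of a gate $(S,t)$ on $V$ to be
$$\min\{t,\ |S|-t+1,\ |V\setminus S|+1\}.$$

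**Theorem 8** For every fixed $\epsilon>0$ and all integers $1\le w\le n$, there is a list of $O(n\sqrt w\,(n/w)^\epsilon)$ queries whose answers identify any gate on $[n]$ among the gates of width at most $w$.

**Proof.** We may assume $\epsilon\le1/2$. We use the construction of Theorem 7 with a different scheme and a different $r$. Duality preserves width, and restriction does not increase it. So every gate to which the decoder is applied has width at most $w$.

The decoder uses the scheme on a block $J$ only for a gate with $|S\cap J|<t\le|S\cap V_i|$. For $X=S\cap J$ we then have
$$|X|<t,\qquad |X|\le|S|-t,\qquad |J\setminus X|\le|V\setminus S| .$$
Hence $|X|<w$ or $|J\setminus X|<w$, and it suffices to distinguish such sets.

If $|J|<2w$, use the scheme of Theorem 5. Otherwise take the partitions of $J$ given by Lemma 3 with $b=2w$. Apply Theorem 5 to the vector of part sums of each partition, and also weigh $J$ with tolerance 1. A reading determines $|X|$ and the parity of $X$ on every part. Two candidates of equal size have a symmetric difference of size less than $2w$, so by Lemma 3 these data determine $X$. In either case the cost is $O(\sqrt w\log(2+|J|/w))$.

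Choose $r$ so that $2^{-\epsilon}+(2r)^{-\epsilon}<1$. Keeping $w$ fixed, we show that $T(m)\le Cm^{1+\epsilon}w^{1/2-\epsilon}$ for all $m$, where $C$ depends only on $\epsilon$.

If $m\le w$, or if $m$ is below a constant depending on $\epsilon$, we use the list of Theorem 7, which satisfies this bound. For all other $m$ we apply (c). Its recursive terms contribute at most $\alpha Cm^{1+\epsilon}w^{1/2-\epsilon}$, where $\alpha<1$ depends only on $\epsilon$. Its other terms are
$$O\big(m\sqrt w\log(2+m/w)\big)=O(m^{1+\epsilon}w^{1/2-\epsilon}).$$
The induction closes for a large enough $C$. ∎

Finally, we match Theorem 2(1) for all $k\le n/2$ by a Monte Carlo algorithm. As in [5], we use random queries and a union bound. Here one distribution of queries has to serve all threshold values. Let $\mu$ be the following distribution. Draw $p\in(0,1)$ with density
$$\tfrac18\big(p^{-3/4}+(1-p)^{-3/4}\big),$$
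and then put each input into $Q$ independently with probability $p$.

**Lemma 9** There is a constant $c>0$ with the following property. Let $f=f_{S,t}$ with $|S|=k$, let $B\subseteq S$ have size $d\ge1$, and let $f'$ be a Boolean function that does not depend on the inputs in $B$. Then
$$\Pr_{Q\sim\mu}[f(Q)\ne f'(Q)]\ge c\,d^{3/4}k^{-5/4}.$$

**Proof.** The distribution $\mu$ is invariant under complementation. Replacing both functions by their duals if necessary, we may assume $t\le(k+1)/2$. Call $p$ *good* if
$$t-\tfrac12\sqrt t\le pk\le t-\tfrac14\sqrt t .$$
A good $p$ satisfies $t/2\le pk\le t$ and $p\le3/4$. The probability that $p$ is good is at least
$$\frac{\sqrt t}{4k}\cdot\frac18\Big(\frac kt\Big)^{3/4}=\frac1{32}(tk)^{-1/4}.$$

Fix a good $p$, and obtain $Q'$ from $Q$ by resampling the inputs in $B$. By symmetry, $I(d)=\Pr[f(Q)\ne f(Q')]$ depends on $B$ only through $d$. Since $f'(Q)=f'(Q')$, the functions $f$ and $f'$ disagree on $Q$ with probability at least $I(d)/2$.

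The number $I(d)$ is twice the expected conditional variance of $f$ given the inputs outside $B$, so it is nondecreasing in $d$. It is also subadditive, because a set can be resampled piece by piece. Therefore
$$I(d)\ge\frac d{2d'}\,I(d')\qquad(d\le d'\le k). \tag{d}$$
We claim that, with an absolute implied constant,
$$I(d)=\Omega\big(\min\{d\sqrt t/k,\ \sqrt{d/k}\,\}\big). \tag{e}$$

Suppose first that $t\le32v_0$. As $1-p\ge e^{-2p}$ for $p\le3/4$, we have
$$\Pr[f=0]\ge(1-p)^k\ge e^{-2t},\qquad \Pr[f=1]\ge\binom ktp^t(1-p)^k\ge2^{-t}e^{-2t}.$$
Hence $I(k)=2\Pr[f=0]\Pr[f=1]=\Omega(1)$, and (d) gives (e).

Now suppose that $t>32v_0$. Put $d_0=\lceil8v_0k/t\rceil$, so that $d_0\le k/2$ and $d_0\le9v_0k/t$. First let $d_0\le d\le k/2$. The variables
$$X=|Q\cap(S\setminus B)|,\qquad Y=|Q\cap B|,\qquad Y'=|Q'\cap B|$$
are independent and binomial. The common variance of $Y$ and $Y'$ is $\sigma^2\ge dt/(8k)\ge v_0$. The variance of $X$ is $\tau^2\ge\max\{\sigma^2,t/16\}$. By (F2), with probability at least $c_0^2$ we have both
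$$Y-pd\in[\sigma,3\sigma]\quad\text{and}\quad Y'-pd\in[-3\sigma,-\sigma].$$
In this event there are at least $2\sigma$ integers $z$ with $t-Y\le z<t-Y'$, and each satisfies
$$|z-\mathrm EX|\le\tfrac12\sqrt t+3\sigma\le5\tau .$$
If $X$ equals one of them, then $f(Q)\ne f(Q')$. A second use of (F2) gives
$$I(d)\ge2c_0^3\,\sigma/\tau\ge2c_0^3\sqrt{d/k}.$$
For $d>k/2$, (e) follows from monotonicity and the case $\lfloor k/2\rfloor$. For $d<d_0$, it follows from (d) with $d'=d_0$. This proves (e).

Multiplying (e) by the probability that $p$ is good, and using $1\le t\le k$, we obtain a disagreement probability of
$$\Omega\big(\min\{dk^{-5/4},\ d^{1/2}k^{-1}\}\big).$$
Both terms are at least $d^{3/4}k^{-5/4}$, since $1\le d\le k$. ∎

**Theorem 10** If $1\le k\le n/2$, then $\mathrm{Rand}(\text{P-Thr}(n,k))=O(k^{3/2}\log\frac nk)$. The bound also holds when $k$ is only an upper bound on the number of solutions.

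**Proof.** Ask $N=\lceil Ck^{3/2}\log\frac nk\rceil$ independent queries from $\mu$. Output the solution set of any gate with at most $k$ solutions that agrees with all answers.

Let $(S,t)$ be the true gate, and consider a rival $(S',t')$ with $|S\triangle S'|=j$, where $1\le j\le2k$. One of the two gates has at least $j/2$ solutions on which the other does not depend. By Lemma 9, the rival agrees with all answers with probability at most
$$\exp\big(-\tfrac12cC\,j^{3/4}k^{1/4}\log\tfrac nk\big).$$
There are at most $k(3n/j)^j$ such rivals. Since $\ln u\le4u^{1/4}$ and $\log\frac nk\ge1$, the natural logarithm of this number is
$$\ln k+j\ln\frac{3n}{2k}+j\ln\frac{2k}j=O\big(j^{3/4}k^{1/4}\log\tfrac nk\big).$$
For a large enough constant $C$, the error probability is therefore at most $\sum_{j\ge1}\exp(-3j^{3/4})<1/3$. ∎

For comparison, suppose that $t$ is given as well. After dualizing if necessary, we can use one good value of $p$. Then (e) gives $I(d)=\Omega(d/k)$, and the usual union bound shows that $O(k\log n)$ queries suffice. This accounts for the factor $\sqrt k$ mentioned in Section 1.

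The next corollary collects the results of Sections 3 and 4. Its parts (3) and (4) use Theorem 8 with $w=n-k+1$ and $w=t$, respectively.

**Corollary 11** Let $\epsilon>0$ be fixed.

(1) Both $\mathrm{Det}(\text{P-Thr}(n))$ and $\mathrm{Rand}(\text{P-Thr}(n))$ are $\Theta(n^{3/2})$.

(2) For $1\le k\le n/2$, $\mathrm{Rand}(\text{P-Thr}(n,k))=\Theta(k^{3/2}\log\frac nk)$.

(3) For $1\le\ell\le n/2$, both complexities of P-Thr$(n,n-\ell)$ are $\Omega(n\sqrt\ell\log\frac n\ell)$ and $O(n\sqrt\ell\,(n/\ell)^\epsilon)$.

(4) For $1\le t\le n/2$, both complexities of P-Thr$(n,*,t)$ are $\Omega(n\sqrt t)$ and $O(n\sqrt t\,(n/t)^\epsilon)$.

## 5 Concluding Remarks

We leave two problems open. The first is the constant in Corollary 11(1). The constant produced by our construction is very large, so Theorem 7 settles the order of growth but does not give a practical list of tests.

The second is the exact deterministic order when one parameter is given. Parts (3) and (4) of Corollary 11 are tight when $\ell$ or $t$ is proportional to $n$, and otherwise leave the stated factor. For small $k$, the class P-Thr$(n,k)$ contains the partial OR gates, so its deterministic complexity is at least that of zero-error non-adaptive group testing. We have determined only the Monte Carlo complexity in this range, and our decoder for it uses exhaustive search.
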